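# Isolated and patchy outliers in dynamic factor models: the limits of estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single additive outlier biases the sample variance of a time series and, to first order, leaves the lagged covariances unbiased. We determine how much of this asymmetry survives when outliers are numerous and any estimator is allowed. The setting is a Gaussian dynamic factor model of fixed dimension, with bounded parameters and homoscedastic white idiosyncratic noise. Outliers are non-random, have arbitrary sizes that may vary with the date, and affect up to a fixed fraction, at most one fifth, of the $T$ observations. If they are never adjacent, the minimax error is of order $T^{-1/2}$ for the covariance matrix at lag one, and of order $T^{-1/4}$ at every other fixed lag, zero included. For the loading space it is of order $\min\{T^{-1/4},1/(\rho\sqrt T)\}$, where $\rho\le1/4$ bounds from below the absolute lag-one autocorrelations of the factors. If outliers are only known to come in patches of length at most $m$, the minimax error for the idiosyncratic variance is of order $T^{-1/(2m+2)}$. These rates are extended to general forbidden patterns of dates, with their exact dependence on the number of outliers.

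## Contents

1. Introduction
2. The dynamic factor model with spaced outliers
3. Outliers that imitate noise
4. Estimation of the covariance matrices
5. Estimation of the projection matrix
6. Patches of outliers
7. Conclusions

Appendix A

## 1. Introduction

Outliers in a dynamic factor model may be exposed by projecting the data on the space orthogonal to the loadings. That space has to be estimated from the contaminated series itself. Baragona and Battaglia (1) described two ways to find it. One uses the covariance matrix at lag zero, possibly estimated robustly, and the other uses the lagged covariance matrices.

Theorem 6.1 of (1) shows that one outlier of size $\omega$ moves the expected sample covariance by about $\omega\omega'/T$ at lag zero, and by $O(T^{-2})$ at the other lags. This favors the lagged matrices, but the choice of method was left open. The calculation concerns a particular estimator and one outlier of fixed size. It does not tell whether the lagged matrices withstand many outliers of unbounded size, or whether a better estimator would remove the disadvantage of lag zero.

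The influence of outliers on a time series estimator depends on their arrangement in time, as was shown by (9). A highly robust autocovariance estimator was proposed by (8), and its limit theory for uncontaminated Gaussian series was given by (7). The closest optimality results concern independent Gaussian observations, $k$ of which are shifted by arbitrary amounts. Following (2), it was proved by (3) that the minimax error for the variance is of order

$$r_\infty(T,k)=\frac1{\sqrt T}+\frac{k}{T\log(e+k^2/T)}. \tag{1.1}$$

The result was extended to all $k<T/2$ by (5). For a fixed fraction of outliers this rate is only $1/\log T$. Polynomial rates are available when the shifts take a bounded number of values (14).

We leave the sizes free and use the kind of information that is customary in time series: outliers are isolated, or come in short patches. To our knowledge the minimax rates under such restrictions have not been determined before. For a fixed fraction of outliers, under the assumptions of Section 2, they are as follows.

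| Restriction on the dates | Parameter | Minimax error |
|---|---|---|
| no two outliers at a distance in a finite set $H\neq\emptyset$ | covariance at a lag in $H$ | $T^{-1/2}$ |
| the same | covariance at any other fixed lag, or at lag zero | $T^{-1/4}$ |
| the same | loading space | $\min\{T^{-1/4},1/(\rho\sqrt T)\}$ |
| patches of length at most $m$ | idiosyncratic variance | $T^{-1/(2m+2)}$ |

Here $\rho$ measures the autocorrelation of the factors at the lags in $H$. Thus the advantage noticed in (1) is real, and no estimator can transfer it to lag zero. It belongs exactly to those lags that cannot separate two outliers.

Three ideas are borrowed. The use of characteristic functions, both to estimate a variance and to construct nearly indistinguishable mixtures, comes from (2; 3; 5). Our simplest estimator is a difference of two sample codifferences, a dependence measure studied for stable processes by (11). The random dates in our lower bounds follow a hypergraph version of the measure of Shearer (12), whose positivity is related to the results of (4).

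Section 2 sets out the model, and Section 3 gives the construction behind all the lower bounds. Sections 4, 5 and 6 treat the covariance matrices, the projection matrix and the idiosyncratic variance. Section 7 states what remains open. The proofs are collected in Appendix A.

## 2. The dynamic factor model with spaced outliers

The observed $N$-component series is

$$y_t=Ax_t+\eta_t+\omega_t,\qquad t=1,\dots,T. \tag{2.1}$$

This is the model of (1), except that each outlier has its own size, as happens in the empirical application of that paper. Fix $1\le K<N$ and $M\ge4$. Fix also a finite nonempty family $\mathcal F$ of finite sets of integers, each having at least two elements. We assume the following.

1. The $K$ components of $x_t$ are independent stationary Gaussian processes with mean zero, variance one and spectral densities bounded by $M/2\pi$.
2. The singular values of the $N\times K$ matrix $A$ lie in $[1/M,M]$.
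3. The $\eta_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors, independent of the factors, and $1/M\le\sigma^2\le M$.
4. The $\omega_t$ are non-random vectors. The set of dates $\{t:\omega_t\ne0\}$ has at most $k$ elements, where $k\le T/5$, and contains no translate of a member of $\mathcal F$.

Let $q$ be the smallest cardinality and $L$ the largest diameter of a member of $\mathcal F$. The set of excluded distances is

$$H=\{h\ge1:\ \text{a translate of }\{0,h\}\text{ belongs to }\mathcal F\}.$$

It is nonempty exactly when $q=2$. Three examples may be kept in mind.

- Isolated outliers correspond to $\mathcal F=\{\{0,1\}\}$, so that $H=\{1\}$.
- Patches of length at most $m$, separated by at least $m'\ge m$ clean dates, satisfy the restriction $\mathcal F=\{\{0,h\}:m\le h\le m'\}$.
- Patches of length at most $m$, with no further restriction, correspond to $\mathcal F=\{\{0,\dots,m\}\}$, so that $q=m+1$.

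Let $\Gamma(h)$ be the lag-$h$ covariance matrix of $Ax_t+\eta_t$. Let $\Gamma_x(h)$ be the diagonal matrix of the factor autocorrelations $\gamma^x_j(h)$. Then

$$\Gamma(0)=AA'+\sigma^2I,\qquad \Gamma(h)=A\Gamma_x(h)A'\quad(h\ne0).$$

All these matrices are symmetric. The projection used for outlier detection is $Z=I-A(A'A)^{-1}A'$.

The minimax error for a parameter $\theta$ is

$$R(\theta)=\inf_{\hat\theta}\ \sup\ \mathbb E\|\hat\theta-\theta\|,$$

where the norm is the operator norm and the supremum is over all models satisfying Assumptions 1–4. With $r_\infty$ as in (1.1), put

$$r_q=r_q(T,k)=\min\{r_\infty(T,k),\,T^{-1/(2q)}\}.$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on $N$, $M$, $\mathcal F$ and the lag being estimated. They do not depend on $T$ or $k$. The theorems hold for all sufficiently large $T$.

## 3. Outliers that imitate noise

Call a set of integers *$(q,L)$-sparse* if each of its subsets of diameter at most $L$ has fewer than $q$ elements. Such a set contains no translate of a member of $\mathcal F$. When $q=\infty$ every set is sparse.

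**Lemma 1.** *Let $2\le q\le\infty$ and $L\ge1$. There is $c_0=c_0(q,L)>0$ with the following property. Let $0\le k\le n$ and $0<\delta\le c_0r_q(n,k)$, and let $\xi_1,\dots,\xi_n$ be independent standard normal variables. For every $\epsilon\in\{0,1\}^n$ there is a random vector $o^\epsilon\in\mathbb R^n$, independent of $\xi$, whose support is $(q,L)$-sparse and has at most $k$ elements, such that the laws of the $2^n$ vectors*

$$\big(\sqrt{1+\delta\epsilon_t}\;\xi_t+o^\epsilon_t\big)_{t\le n}$$

*are within total variation distance $1/4$ of one another.*

The proof is given in Appendix A.1. We first choose the law of the outlier sizes so that a single observation hardly reveals the change of variance. Independent dates would then conceal the change in the whole sample, but they would form forbidden patterns. We replace them by dates that never form such a pattern, although any $q-1$ of the outlier indicators are independent. The replacement costs a chi-square divergence of order at most $n\delta^{2q}$, and this accounts for the exponent.

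## 4. Estimation of the covariance matrices

**Theorem 4.1.** *Let Assumptions 1–4 hold and fix $h\ge0$.*

*(i) If $h\in H$, then $R(\Gamma(h))\asymp T^{-1/2}$.*

*(ii) If $h\notin H$, then $R(\Gamma(h))\ge cr_2$. If moreover $H$ is nonempty, then $R(\Gamma(h))\asymp r_2$.*

The proof is given in Appendix A.2. Note that $r_2\asymp T^{-1/4}$ as soon as $k\ge T^{3/4}\log T$, so a vanishing fraction of outliers is enough to produce this rate.

The two exponents can be seen in explicit formulas. By symmetry of $\Gamma(h)$ it suffices to consider scalar series $Y_t=v'y_t=z_t+o_t$. Here $o_t=v'\omega_t$, and $z_t$ is Gaussian with autocovariance $\gamma$. Let $\langle\cdot\rangle$ denote the average over $\sqrt T<t\le T-\sqrt T$. For $u\ge1$ put

$$m_\pm=\langle\cos u(Y_t\pm Y_{t+h})\rangle,\qquad c_\pm=\langle\cos u(o_t\pm o_{t+h})\rangle.$$

Then

$$\mathbb Em_\pm=c_\pm\exp\{-u^2(\gamma(0)\pm\gamma(h))\},\qquad c_--c_+=2\langle\sin uo_t\,\sin uo_{t+h}\rangle. \tag{4.1}$$

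If $h\in H$, one of $o_t,o_{t+h}$ is always zero and so $c_+=c_-$. The outliers cancel from the ratio $\mathbb Em_-/\mathbb Em_+$ whatever their sizes. This leads to the estimator

$$\hat\gamma(h)=\frac1{2u^2}\log\frac{m_-}{m_+}. \tag{4.2}$$

For the variance, keep $h\in H$, take $u=1$ and let $m_0=\langle\cos Y_t+\cos Y_{t+h}\rangle/2$. Since $\cos(o_t\pm o_{t+h})=\cos o_t+\cos o_{t+h}-1$, we obtain

$$e^{-\gamma(0)/2}=\mathbb Em_0+\Big\{(\mathbb Em_0)^2-\sqrt{\mathbb Em_+\,\mathbb Em_-}\Big\}^{1/2}.$$

The quantity in braces may vanish. Its square root then turns sampling errors of order $T^{-1/2}$ into errors of order $T^{-1/4}$. Theorem 4.1 shows that no estimator avoids this loss.

The remaining lags need a further argument. Outliers can imitate a covariance at lag $j$ by occurring in pairs $t,t+j$. The dates $t+h,t+j+h$ are then clean, and they carry the true covariance. The proof exploits this without locating the outliers, most of which may be too small to be detected individually.

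## 5. Estimation of the projection matrix

Theorem 3.1 of (1) recovers $Z$ from the lagged covariances, provided that each factor is autocorrelated at some lag. Related uses of lagged covariances are found in (10; 6). We impose the quantitative condition

$$\sum_{h\in H}\gamma_j^x(h)^2\ge\rho^2,\qquad j=1,\dots,K, \tag{5.1}$$

and write $R_\rho$ for the minimax error over the models that satisfy it.

**Theorem 5.1.** *Let Assumptions 1–4 hold with $H$ nonempty. Uniformly in $0\le\rho\le1/4$,*

$$R_\rho(Z)\asymp\min\Big\{r_2,\ \frac1{\rho\sqrt T}\Big\}.$$

The proof is given in Appendix A.3. The first term is attained from an estimate of $\Gamma(0)$, and the second from estimates of $\Gamma(h)$, $h\in H$. Hence, with suitable covariance estimators, the better of the two routes in (1) has the optimal rate, and combining them cannot improve it. For a fixed fraction of outliers the lagged matrices are to be preferred when $\rho$ is large compared with $T^{-1/4}$.

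## 6. Patches of outliers

When $q\ge3$ no distance is excluded. By Theorem 4.1, no covariance matrix is then estimable at rate $T^{-1/2}$ under a fixed fraction of outliers. The restriction on the dates is nevertheless informative.

**Theorem 6.1.** *Let Assumptions 1–4 hold, with any $q\ge2$.*

*(i) $R(\sigma^2)\asymp r_q$.*

*(ii) $R(\Gamma(0))\ge cr_q$ and $R(Z)\ge cr_q$.*

*(iii) An estimator of $\sigma^2$ or of $\Gamma(0)$ that is invariant under permutations of the dates has maximal expected error at least $cr_\infty$.*

The proof is given in Appendix A.4. For patches of length at most $m$ and $k\asymp T$, the rate in (i) is $T^{-1/(2m+2)}$. Patches of up to three outliers, the length used in the simulations of (1), give $T^{-1/8}$.

The two models used for the lower bound in (i) have flat spectra that differ by a multiple of the identity. The bound $cr_q$ therefore holds also for the spectral density matrix at any frequency, however smooth that density is assumed to be.

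Part (iii) is essentially the lower bound of (3), carried over to the present model. It applies to every scatter matrix, robust or not, that treats the observations as an unordered sample. When $k\asymp T$, polynomial rates require the use of time order, even if the clean observations are independent.

## 7. Conclusions

In the Gaussian model of Section 2, the arrangement of the outlier dates determines the attainable accuracy. When some distance between outliers is excluded, we have found the minimax rates for every fixed-lag covariance matrix and for the loading space. For general forbidden patterns we have found the rate for the idiosyncratic variance, which depends on the patterns only through the size of the smallest one.

For $q\ge3$ we have not determined the rates for $\Gamma(h)$ and $Z$, and our lower bounds for them may not be sharp. The lower bounds use outliers of varying sizes and are not claimed when all outliers share one size $\omega$. The upper bounds rely on Gaussianity and on outliers that do not depend on the clean series. The minimum distance estimator of Appendix A.2 establishes a rate, and we make no claim about its computational cost. The dependence of the rates on a growing dimension $N$ is also open.

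## Appendix A: Proofs

Throughout, $\varphi_s$ is the $\mathcal N(0,s)$ density and $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$.

All lower bounds use the two-point inequality. Suppose that two clean models, each supplied with independent random outliers satisfying Assumption 4, give laws within total variation distance $1/2$. Then every estimator has maximal expected error at least one quarter of the distance between the two parameter values. We also use that $r_q(n,k')\asymp r_q(T,k)$ when $n\asymp T$ and $k'\asymp k$.

### A.1. Proof of Lemma 1

If $k\le\sqrt n$, then $\delta\le2c_0n^{-1/2}$. We take $o^\epsilon=0$ and apply Pinsker's inequality.

Suppose that $k>\sqrt n$, and put $\ell=\log(e+k^2/n)$ and $U=8\sqrt\ell$. Now $r_\infty(n,k)\le Ck/(n\ell)$, so

$$\delta U^2\le Cc_0k/n. \tag{A.1}$$

The constants below do not depend on $c_0$, which is chosen last. In particular we may assume that $\delta U^2\le1/16$.

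*Step 1: the sizes.* Let $\mu_a(x)=U(1+U^2x^2)^{-2}e^{-ax^2}$. The inequality

$$\mu_{2a}(x-v)\le4\mu_a(x)(1+U^2v^2)^2e^{2av^2}$$

gives

$$\mu_{2a}*\varphi_s\le C\mu_a\qquad(a=1,2;\ 0<s\le\delta). \tag{A.2}$$

Let $g_1=\mu_2/\int\mu_2$, and note that $\int\mu_2\asymp1$. For $x\ge0$ and $0\le v\le\sqrt\delta$, either $|x-v|\le x$ or $|x-v|\le1/U$. In both cases $g_1(x-v)\ge cg_1(x)$. By symmetry, $g_1*\varphi_\delta\ge cg_1$ everywhere.

Fix a real even Schwartz function $\psi_0$ whose Fourier transform equals one on $[-2,2]$. Put $\psi(x)=U\psi_0(Ux)e^{-4x^2}$. Then $|\psi|+U^{-2}|\psi''|\le C\mu_4$. Moreover $\hat\psi(u)=\mathbb E\hat\psi_0((u+\sqrt8\,\xi_1)/U)$, so $\hat\psi$ is bounded and

$$|1-\hat\psi(u)|\le Ce^{-U^2/16}\qquad(|u|\le U). \tag{A.3}$$

The function

$$\nu=\psi*\varphi_\delta-\psi=\tfrac12\int_0^\delta\psi''*\varphi_s\,ds$$

is even and has integral zero. By (A.2), $|\nu|\le C_1\delta U^2\,g_1*\varphi_\delta$ for an absolute constant $C_1$. Set

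$$p=C_1\delta U^2,\qquad g_0=g_1*\varphi_\delta+\frac{1-p}{p}\,\nu.$$

By (A.1), $p\le2^{-L-6}k/n$ when $c_0$ is small. Both $g_0$ and $g_1$ are even probability densities bounded by $C\mu_1$. For $i=0,1$ define

$$\alpha_i=\varphi_{1+i\delta},\qquad\beta_i=\alpha_i*g_i,\qquad f_i=(1-p)\alpha_i+p\beta_i.$$

*Step 2: two estimates.* With $D=\varphi_{1+\delta}-\varphi_1$ we have $f_1-f_0=(1-p)(D-D*\psi)$. Since $|\hat D(u)|\le\delta u^2e^{-u^2/2}$, Fourier inversion and (A.3) give $|f_1-f_0|\le C\delta e^{-4\ell}$.

We also have $|D(y)|\le C\delta e^{-2y^2/5}$ and $\frac25(y-x)^2+4x^2\ge y^2/3$. Hence $|f_1(y)-f_0(y)|\le C\delta e^{-y^2/3}$. Multiply the first bound raised to the power $1/4$ by the second raised to the power $7/4$, and use $f_0\ge\varphi_1/2$. This yields

$$n\int\frac{(f_1-f_0)^2}{f_0}\le Cn\delta^2e^{-\ell}\le C\frac{n^2\delta^2}{k^2}\le Cc_0^2.$$

Squared Hellinger distance is bounded by the chi-square divergence and is subadditive over products. The laws $\Pi_\epsilon=\bigotimes_tf_{\epsilon_t}$ are therefore within total variation distance $Cc_0$ of one another.

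Next let $X,X'$ be independent with density $g_i$. Using $\cosh z-1\le z^2e^{|z|}/2$ and $g_i\le C\mu_1$, we get

$$\kappa_i:=\int\frac{(\beta_i-\alpha_i)^2}{f_i}\le2\Big(\mathbb E\cosh\frac{XX'}{1+i\delta}-1\Big)\le\big(\mathbb EX^2e^{X^2/2}\big)^2\le CU^{-4}.$$

Consequently

$$p^2\kappa_i\le C\delta^2. \tag{A.4}$$

*Step 3: the dates.* We construct a random set $B\subset\{1,\dots,n\}$ such that

$$\mathbb P(S\subset B)=p^{|S|}\,\mathbf 1\{S\text{ is sparse}\}\qquad\text{for every }S. \tag{A.5}$$

For sparse $V$ put

$$\zeta_j(V)=\sum_{S\subset\{1,\dots,j\}\setminus V}(-p)^{|S|}\,\mathbf 1\{S\cup V\text{ is sparse}\},$$

with $\zeta_j(V)=1$ for $j\le0$. By inclusion and exclusion, (A.5) defines a signed measure of total mass one. It gives mass $p^{|V|}\zeta_n(V)$ to each sparse $V$, and zero to all other sets.

To prove positivity, we show by induction on $j$ that

$$0<\tfrac12\zeta_{j-1}(V)\le\zeta_j(V)\le\zeta_{j-1}(V)\qquad\text{for all sparse }V.$$

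If $j\in V$, or if $V\cup\{j\}$ is not sparse, then $\zeta_j(V)=\zeta_{j-1}(V)$. Otherwise $\zeta_j(V)=\zeta_{j-1}(V)-p\zeta_{j-1}(V\cup\{j\})$, and the induction hypothesis gives

$$0<\zeta_{j-1}(V\cup\{j\})\le\zeta_{j-L-1}(V\cup\{j\})=\zeta_{j-L-1}(V)\le2^L\zeta_{j-1}(V).$$

The equality holds because no set of diameter at most $L$ contains both $j$ and an integer smaller than $j-L$. Since $2^Lp\le1/2$, the induction is complete.

*Step 4: the cost of the restriction.* Let $b_t=\mathbf 1\{t\in B\}$ and $o_t^\epsilon=b_tX_t$. Here the $X_t$ are independent of one another and of $B$, with densities $g_{\epsilon_t}$. The law $P_\epsilon$ of the contaminated vector satisfies

$$\frac{dP_\epsilon}{d\Pi_\epsilon}(y)=\mathbb E_B\prod_t\Big\{1+(b_t-p)\frac{\beta_{\epsilon_t}-\alpha_{\epsilon_t}}{f_{\epsilon_t}}(y_t)\Big\}.$$

The terms in the expansion of this product are orthogonal under $\Pi_\epsilon$. Therefore

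$$1+\chi^2(P_\epsilon,\Pi_\epsilon)=\sum_S\lambda_S^2\prod_{t\in S}\kappa_{\epsilon_t},$$

where, by (A.5),

$$\lambda_S=\mathbb E\prod_{t\in S}(b_t-p)=p^{|S|}\sum_{V\subset S}(-1)^{|S\setminus V|}\,\mathbf 1\{V\text{ is sparse}\}.$$

Cut $S$ into clusters wherever two consecutive elements differ by more than $L$. The last expression factorizes over the clusters. A cluster with fewer than $q$ elements contributes zero, because all its subsets are sparse. A cluster with $s$ elements contributes at most $(2p)^s$ in absolute value, and there are at most $nL^{s-1}$ possible clusters of that size.

If $q=\infty$ it follows that $P_\epsilon=\Pi_\epsilon$. Otherwise, by (A.4),

$$1+\chi^2(P_\epsilon,\Pi_\epsilon)\le\exp\Big\{n\sum_{s\ge q}L^{s-1}(C\delta^2)^s\Big\}\le\exp(C'n\delta^{2q})\le\exp(C'c_0^{2q}).$$

Finally, replace $o^\epsilon$ by zero when $|B|>k$. This event has probability at most $np/k\le1/128$. For small $c_0$ the triangle inequality proves the lemma. □

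### A.2. Proof of Theorem 4.1

*Lower bounds.* Let $h=0$. Take $A=(e_1,\dots,e_K)$ and white noise factors, with $\sigma^2=1$ or $\sigma^2=1+\delta$. List the $NT$ coordinates of the idiosyncratic noise in time order. Apply Lemma 1 to them, with $N(L+1)$ in place of $L$ and with $\epsilon$ identically zero or identically one. The resulting dates satisfy Assumption 4. Hence

$$R(\sigma^2)\ge cr_q,\qquad R(\Gamma(0))\ge cr_q\ge cr_2. \tag{A.6}$$

Let $h\ge1$ and $h\notin H$. Take $\sigma^2=1$. Let the first factor be $(\xi_t+\xi_{t-h})/\sqrt2$, with loading $\sqrt2\,e_1$ or $\sqrt{2(1+\delta)}\,e_1$, and keep the other factors as above. The two values of $\Gamma(h)$ differ by $\delta e_1e_1'$.

Apply Lemma 1 to $\xi_{1-h},\dots,\xi_T$, with $(2,L+h)$ in place of $(q,L)$ and $k/2$ in place of $k$. Put $\omega_t=(o_t+o_{t-h})e_1$. The dates of these outliers lie in pairs $\{t,t+h\}$ that are more than $L$ apart. A translate of a member of $\mathcal F$ among them would have to be one such pair, which is impossible because $h\notin H$. Filtering and adding independent noise cannot increase total variation, so $R(\Gamma(h))\ge cr_2$.

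The same two models without outliers give $R(\Gamma(h))\ge cT^{-1/2}$ for $h\in H$.

*The upper bounds $T^{-1/2}$ and $r_\infty$.* By polarization it suffices to treat $Y_t=v'y_t$ for $v$ proportional to $e_r$ or $e_r+e_s$. Choose the constant of proportionality, depending only on $M$, so that the covariance matrix of $(z_1,\dots,z_T)$ is at most $I/100$.

The Gaussian Poincaré inequality states that $\operatorname{var}f(z)\le\|\operatorname{cov}z\|\,\mathbb E|\nabla f(z)|^2$. For $\Phi:\mathbb R^3\to\mathbb R$ and shifts $|i_0|,|i_1|,|i_2|\le\sqrt T$, it gives

$$\operatorname{var}\langle\Phi(Y_{t+i_0},Y_{t+i_1},Y_{t+i_2})\rangle\le\frac CT\sup|\nabla\Phi|^2, \tag{A.7}$$

whatever the outliers are.

Since $k\le T/5$, for large $T$ we have $1/6\le c_\pm\le1$ and $1-c_\pm\le Ck/T$. By (4.1), $\mathbb Em_\pm\ge e^{-u^2/50}/6$. In (4.2), truncate $m_\pm$ from below at this level. Then (A.7) gives, for every fixed $h\ge0$,

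$$\mathbb E|\hat\gamma(h)-\gamma(h)|\le\frac{|\log(c_-/c_+)|}{2u^2}+\frac{Ce^{u^2/50}}{\sqrt T}.$$

If $h\in H$ the first term vanishes, and $u=1$ proves (i). For arbitrary $h$, the choice $u^2=\log(e+k^2/T)$ gives

$$R(\Gamma(h))\le Cr_\infty. \tag{A.8}$$

It remains to attain $T^{-1/4}$ at every fixed lag when $H$ is nonempty. From now on $h$ denotes a fixed element of $H$. The constants in Steps 1–5 do not depend on the index $j$.

*Step 1: test functions.* Let $\mathcal B$ be the space of bounded smooth functions of $x=(x_0,x_1,x_2)$ whose Fourier transform is supported in $[-1,1]^3$. Bernstein's inequality states that $\|\partial_if\|_\infty\le\|f\|_\infty$ on $\mathcal B$. For any symmetric $3\times3$ matrix $S$, the series

$$G_Sf=\sum_{n\ge0}\frac1{n!}\Big(\frac12\sum_{i,l}S_{il}\partial_i\partial_l\Big)^nf$$

therefore converges uniformly. Termwise calculation gives three properties:

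- $G_SG_{S^*}=G_{S+S^*}$ for any two symmetric matrices $S,S^*$.
- If $S$ is positive semidefinite, $G_Sf(x)=\mathbb Ef(x+z)$ with $z\sim\mathcal N(0,S)$.
- If $f$ and $x_if$ belong to $\mathcal B$, and $(S\partial)_i=\sum_lS_{il}\partial_l$, then

$$G_{-S}\{(x_i+(S\partial)_i)f\}=x_iG_{-S}f. \tag{A.9}$$

Define

$$\chi(x)=\frac{\sin x}x,\qquad w=1-\chi,\qquad a(x)=\frac{1-\cos x}x,\qquad g(x)=\int_0^x\chi(s/2)^2\,ds,$$

and put $P=a(x_0)\chi(x_1)g(x_2)$. Let $\mathcal G\subset\mathcal B$ be the finite set consisting of

$$\cos(x_0\pm x_1),\quad\cos(x_1\pm x_2),\quad w(x_0),\quad w(x_0)w(x_1),\quad x_0^ix_1^l\partial^\beta P,$$

where $i,l\in\{0,1\}$ and $\beta$ is a multi-index with $|\beta|\le2$.

*Step 2: the estimator.* For $1\le j\le T^{1/4}$ form the triples $Y_t^{j,\pm}=(Y_t,Y_{t\pm h},Y_{t\pm(h+j)})$. Both have the same covariance matrix $\Sigma_j$. Define $o_t^{j,\pm}$ likewise.

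A candidate $\vartheta=(\gamma,o)$ consists of a symmetric Toeplitz matrix between $0$ and $I/100$ and a scalar outlier sequence satisfying Assumption 4. Put

$$d(\vartheta)=\sum_{j\le T^{1/4}}j^{-2}\sum_\pm\sum_{f\in\mathcal G}\sum_\beta2^{-|\beta|}\Big|\langle\partial^\beta f(Y_t^{j,\pm})\rangle-\mathbb E_\vartheta\langle\partial^\beta f(Y_t^{j,\pm})\rangle\Big|,$$

where $\beta$ now runs over all multi-indices. Choose $\tilde\vartheta=(\tilde\gamma,\tilde o)$ with $d(\tilde\vartheta)\le\inf d+T^{-1/2}$. Since $d$ is continuous, this can be done measurably within a countable dense set of candidates.

Let $\vartheta$ be the true value, and set

$$\tau=d(\vartheta)+d(\tilde\vartheta)+T^{-1/2},\qquad\tau_j=j^2\tau,\qquad\delta_j=\gamma(j)-\tilde\gamma(j).$$

Then $|\delta_j|\le1/50$, and $\mathbb E\tau\le CT^{-1/2}$ by (A.7).

The rest of the argument is deterministic and symmetric in $\vartheta$ and $\tilde\vartheta$. Shifting the range of an average of bounded terms by at most $h+T^{1/4}$ changes it by at most $C\tau$. We make such shifts without comment.

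The expectations of $\langle\partial^\beta f(Y_t^{j,\pm})\rangle$ under the two candidates differ by at most $2^{|\beta|}\tau_j$. Sum this bound over the series defining $G_{-\Sigma_j}f$, and over the series defining $G_{-\tilde\Sigma_j}f$. With $Q=\Sigma_j-\tilde\Sigma_j$ we get, for $f\in\mathcal G$,

$$\big|\langle f(o_t^{j,\pm})\rangle-\langle G_{-Q}f(\tilde o_t^{j,\pm})\rangle\big|+\big|\langle G_Qf(o_t^{j,\pm})\rangle-\langle f(\tilde o_t^{j,\pm})\rangle\big|\le C\tau_j. \tag{A.10}$$

The cosines in $\mathcal G$, together with (4.1) and $c_\pm\ge1/6$, give

$$|\delta_h|\le C\tau,\qquad|\delta_j|\le C\tau_j+6|b_j|+6|\tilde b_j|. \tag{A.11}$$

Here $b_j=\langle\sin o_t\sin o_{t+j}\rangle$, and $\tilde b_j$ is the same average for $\tilde o$.

*Step 3: lag zero.* Put $s=\langle w(o_t)\rangle$ and $\tilde s=\langle w(\tilde o_t)\rangle$. We claim that

$$|\delta_0|\,(|\delta_0|+s+\tilde s)\le C\tau. \tag{A.12}$$

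By symmetry we may suppose for this step that $\delta_0\ge0$. Since $w(x)=\int_0^1(1-\cos ux)\,du$,

$$G_Q\{w(x_0)w(x_1)\}=w_*(x_0)w_*(x_1)+O(|\delta_h|),$$

where

$$w_*(x)=\int_0^1(1-e^{-\delta_0u^2/2}\cos ux)\,du\ge c\{\delta_0+w(x)\}.$$

We have $w(\tilde o_t)w(\tilde o_{t+h})=0$ for every $t$. Hence (A.10), with $j=1$, gives $\delta_0(\delta_0+s)\le C\tau$. Applied to $w(x_0)$, it gives $\tilde s\le s+C\delta_0+C\tau$. These two bounds prove (A.12).

*Step 4: the neighbors of the outliers.* Let

$$f=(x_0+(Q\partial)_0)(x_1+(Q\partial)_1)P.$$

This is a linear combination of members of $\mathcal G$ with bounded coefficients. By (A.9), $G_{-Q}f=x_0x_1G_{-Q}P$, which vanishes at every $\tilde o_t^{j,\pm}$. Thus (A.10) gives

$$|\langle f(o_t^{j,\pm})\rangle|\le C\tau_j. \tag{A.13}$$

The relevant entries of $Q$ are $Q_{00}=Q_{11}=\delta_0$, $Q_{01}=\delta_h$, $Q_{12}=\delta_j$ and $Q_{02}=\delta_{j+h}$. Note that $a(0)=\chi'(0)=0$ and $\chi(0)=1$. On the set $x_0x_1=0$, therefore, the functions $x_0x_1P$, $x_0\partial_1P$, $x_1\partial_2P$ and $\partial_1\partial_2P$ vanish, and $a(x_0)\chi(x_1)=a(x_0)$. Expanding $f$ on that set,

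$$\begin{aligned}f={}&\delta_j\big\{(1-\cos x_0)g'(x_2)+\delta_{j+h}\,a(x_0)g''(x_2)\big\}\\&+\delta_0\,a'(x_0)\sin(x_1)g(x_2)+O(\delta_0^2+|\delta_0\delta_j|+|\delta_h|).\end{aligned}$$

Since $w(x)\asymp\min(x^2,1)$, we have $|\sin(x_1)g(x_2)|\le C\{w(x_1)+w(x_2)\}$. By (A.11) and (A.12), the average of the second line is at most $C(\tau+|\delta_j|\sqrt\tau)$ in absolute value.

For the first line use $a(x)^2\le(1-\cos x)/2$ and $(g'')^2\le g'$. These give

$$|\delta_{j+h}\,a(x_0)g''(x_2)|\le\tfrac12(1-\cos x_0)g'(x_2)+\tfrac14\delta_{j+h}^2.$$

Let $W^\pm=\langle(1-\cos o_t)g'(o_{t\pm(h+j)})\rangle$. Define $\tilde W^\pm$ from $\tilde o$ in the same way, and let $W$ be the largest of these four nonnegative numbers. From (A.13) and its counterpart with the candidates interchanged,

$$|\delta_j|\big(\tfrac12W-\tfrac14\delta_{j+h}^2\big)\le C(\tau_j+|\delta_j|\sqrt\tau). \tag{A.14}$$

*Step 5: a recursion over the lags.* If $o_t$ and $o_{t+j}$ are both nonzero, then $o_{t+j+h}=o_{t-h}=0$. Since $g'\ge0$ and $g'(0)=1$, we have for every $t$

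$$|\sin o_t\sin o_{t+j}|\le(1-\cos o_t)g'(o_{t+j+h})+(1-\cos o_{t+j})g'(o_{t-h}).$$

Hence $|b_j|\le W^++W^-+C\tau$, and similarly for $\tilde b_j$. By (A.11),

$$|\delta_j|\le C\tau_j+24W. \tag{A.15}$$

If $W\le\delta_{j+h}^2$, then (A.15) and $|\delta_{j+h}|\le1/50$ give $|\delta_j|\le C\tau_j+|\delta_{j+h}|/2$.

If $W>\delta_{j+h}^2$, multiply (A.15) by $|\delta_j|$ and use (A.14). This gives $\delta_j^2\le C(\tau_j+|\delta_j|\sqrt\tau)$, so $|\delta_j|\le C\sqrt{\tau_j}$.

Thus, whenever $\tau_j\le1$,

$$|\delta_j|\le Cj\sqrt\tau+\tfrac12|\delta_{j+h}|.$$

When $\tau_j>1$, which includes every $j>T^{1/4}$, we have $|\delta_j|\le j\sqrt\tau$ trivially. Iterating along $j,j+h,j+2h,\dots$ gives $|\delta_j|\le C(j+h)\sqrt\tau$.

Together with (A.12), this shows that $\mathbb E|\delta_j|\le C(j+h)T^{-1/4}$ for every fixed $j\ge0$. Choosing the better of this estimator and the one in (A.8) proves (ii). □

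### A.3. Proof of Theorem 5.1

*Upper bound.* Let $\Lambda$ be a matrix with the same column space as $A$, and let $s_K$ be its $K$-th singular value. Given an estimate $\hat\Lambda$, let $\hat Z$ project on the orthogonal complement of its first $K$ left singular vectors. Since $\Lambda$ has rank $K$, we have $\|\hat Z\hat\Lambda\|\le\|\hat\Lambda-\Lambda\|$. The projections $Z$ and $\hat Z$ have equal rank, so

$$\|\hat Z-Z\|=\|\hat Z(I-Z)\|\le\|\hat Z\Lambda\|/s_K\le2\|\hat\Lambda-\Lambda\|/s_K.$$

First take $\Lambda=\Gamma(0)-\lambda_{\min}(\Gamma(0))I=AA'$. Then $s_K\ge M^{-2}$, and Theorem 4.1 gives the bound $Cr_2$.

Next, for $\rho>0$, let $\Lambda$ consist of the matrices $\Gamma(h)$, $h\in H$, placed side by side. By (5.1),

$$\Lambda\Lambda'=A\Big\{\sum_{h\in H}\Gamma_x(h)A'A\Gamma_x(h)\Big\}A'\ge M^{-2}\rho^2AA'.$$

Hence $s_K\ge\rho M^{-2}$, and Theorem 4.1 gives the bound $C/(\rho\sqrt T)$.

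*Lower bound.* Fix $h\in H$. Let each factor have autocorrelation $\rho$ at lags $\pm h$, and zero at all other nonzero lags. Its $T\times T$ covariance matrix $V$ lies between $I/2$ and $3I/2$. Take $\sigma^2=2$ and

$$A_\pm=(e_1\cos\theta\pm e_N\sin\theta,\ e_2,\dots,e_K).$$

Put $\delta=\sin2\theta>0$, $u=(e_1+e_N)/\sqrt2$ and $v=(e_1-e_N)/\sqrt2$. Then

$$A_+A_+'-A_-A_-'=\delta(uu'-vv'),\qquad\|Z_+-Z_-\|=\delta.$$

The clean samples have covariance matrices $\Omega_\pm=V\otimes A_\pm A_\pm'+2I$. Introduce the intermediate matrix

$$\Omega_*=\Omega_-+\delta I_T\otimes(uu'-vv').$$

Both $\Omega_+$ and $\Omega_*$ are at least $I$, and the squared Frobenius norm of their difference is at most $4T\rho^2\delta^2$. By Pinsker's inequality, the corresponding Gaussian laws are within total variation distance $C\delta\rho\sqrt T$. This remains true after the same independent outliers are added to both.

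The matrix $\Omega_0=\Omega_--I_T\otimes\{uu'+(1+\delta)vv'\}$ is positive semidefinite, and

$$\Omega_*=\Omega_0+I_T\otimes\{(1+\delta)uu'+vv'\}.$$

Thus $\Omega_-$ and $\Omega_*$ differ only in the variances of $2T$ independent normal components. Apply Lemma 1 to these components, listed in time order, with $2(L+1)$ in place of $L$ and with the two alternating sequences $\epsilon$. For $\delta\le cr_q$ it supplies outliers along $u$ and $v$ that satisfy Assumption 4 and bring the two laws within distance $1/4$.

For $\delta=c\min\{r_q,1/(\rho\sqrt T)\}$ with $c$ small, the contaminated models with loadings $A_+$ and $A_-$ are therefore within distance $1/2$. Since $q=2$, this is the stated bound. □

### A.4. Proof of Theorem 6.1

*Lower bounds.* Those for $\sigma^2$ and $\Gamma(0)$ are in (A.6). The lower bound of Appendix A.3 with $\rho=0$ does not use $H$, and gives $R(Z)\ge cr_q$ for every $q$.

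For (iii), repeat the proof of (A.6) with $q=\infty$ and with $k/(L+1)$ in place of $k$. The clean observations in that construction are independent and identically distributed. Each realization of the outliers can be permuted to dates more than $L$ apart, and it then satisfies Assumption 4. This permutation does not change the law of an invariant estimator, so the two-point inequality still applies.

*Upper bound.* The smallest eigenvalue of $\Gamma(0)$ is $\sigma^2$, so (A.8) gives $R(\sigma^2)\le Cr_\infty$. It remains to attain $T^{-1/(2q)}$.

Rescale the data so that $\sigma^2\le1/2$. Let $F\subset\{0,\dots,L\}$ be a translate of a member of $\mathcal F$ with $q$ elements. For a unit vector $v$ and $0\le s\le1/2$, put

$$J(v,s)=\Big\langle\prod_{i\in F}\big\{1-\sqrt{2\pi}\,\varphi_{1-s}(v'y_{t+i})\big\}\Big\rangle.$$

Given the factors, the $v'y_t$ are independent normal variables with variance $\sigma^2$ and means $\mu_t=v'(Ax_t+\omega_t)$. The conditional expectation of $J$ is therefore

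$$\bar J(v,s)=\Big\langle\prod_{i\in F}\big\{1-\sqrt{2\pi}\,\varphi_{1+\sigma^2-s}(\mu_{t+i})\big\}\Big\rangle.$$

For $s\le\sigma^2$, each term in braces is at least $1-(1+\sigma^2-s)^{-1/2}\ge(\sigma^2-s)/4$. If $v'A=0$ and $s=\sigma^2$, each product vanishes, because $t+F$ contains a clean date. Hence

$$\min_v\bar J(v,s)\ge\Big(\frac{\sigma^2-s}4\Big)^q\quad(s\le\sigma^2),\qquad\min_v\bar J(v,\sigma^2)=0. \tag{A.16}$$

Let $\tau=\sup_{v,s}|J-\bar J|$. We show that $\mathbb E\tau\le CT^{-1/2}$. Split the dates into residue classes modulo $L+1$. Within each class the summands are independent given the factors. After expansion, each summand is a combination, with bounded coefficients, of functions

$$\exp\Big(-\sum_{i\in S}y_{t+i}'By_{t+i}\Big),\qquad S\subset F,\quad B\text{ positive semidefinite}.$$

These functions are bounded by one and are a fixed monotone transform of members of a finite-dimensional vector space. They thus form a VC-subgraph class (13, Section 2.6). For such a class, the expected supremum of a centered average of $n$ independent terms is at most $Cn^{-1/2}$. This follows from symmetrization and the uniform entropy bound (13, Sections 2.2, 2.3 and 2.6), and does not require identical distributions. The bound on $\mathbb E\tau$ follows.

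Now let $\hat\sigma^2$ minimize over $[0,1/2]$ the continuous function

$$s+8\big\{\max(0,\min_vJ(v,s))\big\}^{1/q}.$$

By (A.16), its value at $\sigma^2$ is at most $\sigma^2+8\tau^{1/q}$. Hence $\hat\sigma^2\le\sigma^2+8\tau^{1/q}$. At any $s<\sigma^2$ its value is at least $s+2(\sigma^2-s)-8\tau^{1/q}$. Hence $\hat\sigma^2\ge\sigma^2-16\tau^{1/q}$. Jensen's inequality gives

$$\mathbb E|\hat\sigma^2-\sigma^2|\le16(\mathbb E\tau)^{1/q}\le CT^{-1/(2q)}.\qquad\square$$
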